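\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}

\title{The exact maximin power of familywise tests on a dense grid of regression quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much power can be guaranteed when a quantile regression coefficient is tested at many quantile levels with strong control of the familywise error rate. We consider smooth local alternatives to a regular location-scale model with bounded covariates and no effect. First the sample size grows, and then the grid of levels becomes dense in a compact range. We show that every procedure, however it uses the data, behaves like a randomized single-step procedure on a suitable family of alternatives, and we prove a Neyman--Pearson inequality for single-step procedures. It follows that the maximum test based on weighted regression rank-scores attains, in this limit, exactly the largest worst-case power among all procedures. The result requires a level of at most $1/5$ and an effect size above an explicit threshold. At level $0.05$, with critical values up to $4.5$, it covers every power of at least $0.6$. With critical values that vary across quantiles, it extends to unequal priorities. Under these conditions, no choice of local tests or weighting matrices allows closed testing to guarantee more power than a simultaneous band.
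\end{abstract}

\section{Introduction}

A covariate may act on one part of a response distribution and leave the rest unchanged. A drug may lower only the highest blood pressures, and a subsidy may raise only the lowest incomes. Quantile regression \citep{koenker2005} is used to locate such effects, so the coefficient of interest is usually tested at a whole list of quantile levels. To protect a statement about which levels are affected, one controls the familywise error rate (FWER) in the strong sense, that is, whichever hypotheses happen to be true.

There are two ways of doing this. The functional approach compares a standardized process with a simultaneous band. Supremum tests for the rank-score process appear in \citet{koenker1999}, and \citet{goldman2018} develop bands as multiple testing procedures across quantiles. The other approach is closed testing \citep{marcus1976} on a finite grid. \citet{desantis2025} take this route, with quadratic forms in the regression rank-scores as local tests. They argue that bands can be conservative, and they leave open how to weight the scores optimally once multiplicity and priorities among quantiles are taken into account. Both points lead to the same question: what is the largest power that any valid procedure can guarantee at the individual quantile levels?

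Existing theory does not answer it. Admissible procedures must be closed testing procedures \citep{goeman2021}, but this does not tell us which local tests to use. \citet{lehmann2005} prove maximin properties of stepwise procedures for one-sided hypotheses within the class of monotone rules, and note that these properties fail without monotonicity; see \citet{li2026} for minimax regret among monotone rules. \citet{rosset2022} compute unrestricted optimal procedures for a few exchangeable hypotheses. For many hypotheses, \citet{meinshausen2011} compare the permutation maximum test with an oracle threshold under block dependence, and \citet{fromont2016} obtain minimax separation rates under independent noise. The optimality of the supremum band in \citet{montiel2019} is relative to other equivariant bands. Within quantile regression, \citet{jiang2026} derive minimax weights for the rank-scores, but for the global null hypothesis and a working family of location and scale effects.

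We answer the question exactly, among all procedures, in the limit of dense grids and for smooth local alternatives to a location-scale model with no effect. Let $c_\alpha$ be the critical value of the standardized supremum test over a compact range of levels. Consider the smallest probability of rejecting a given hypothesis whose effect is at least $r$ standard errors, the effects at the other levels being arbitrary. If $\alpha\le1/5$ and $r$ satisfies the explicit condition \eqref{eq:cond} below, the largest value of this probability that is compatible with strong FWER control converges to
\[
\Phi(r-c_\alpha)+\Phi(-r-c_\alpha),
\]
where $\Phi$ is the standard normal distribution function. This is the power of the band. We impose no monotonicity or invariance on the competing procedures, and they need not use rank-scores. We also treat unequal priorities, the gain from stepping down, and the probability of finding all large effects at once.

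The proof rests on one observation. Neighbouring quantile levels have almost the same noise, but their effects can differ. An effect function can therefore run through a long ladder of values within a short interval of levels. A procedure that tests only the value zero at these levels is then, in effect, testing every value of one parameter. This turns any multiple testing procedure into a system of simultaneous confidence sets, for which we prove a sharp inequality.

The paper is organized as follows. Section~\ref{setting} gives the model and the power criterion. Section~\ref{score} introduces the weighted rank-score test and passes to a Gaussian problem. Section~\ref{reduction} reduces arbitrary procedures to single-step ones, and Section~\ref{np} identifies the best single-step procedure. Section~\ref{optimal} contains the main results, and Section~\ref{discussion} discusses their scope.

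\section{Setting}\label{setting}

For $i=1,\dots,n$ we observe a response $Y_{ni}$, a scalar covariate of interest $x_{ni}$, and nuisance covariates $z_{ni}\in\mathbb{R}^p$ that include an intercept. The responses are independent, the covariates are nonrandom, and $p$ is fixed. Write $m_{ni}=(x_{ni},z_{ni}^\top)^\top$. The \emph{base model} is the location-scale model in which $x_{ni}$ has no effect:
\[
Y_{ni}=z_{ni}^\top\gamma+\sigma_{ni}U_{ni},\qquad \sigma_{ni}=z_{ni}^\top\eta,
\]
where the $U_{ni}$ have a common distribution function $F$.

\begin{Assumption}\label{a1}
$F$ has a density $f$ that is positive and continuously differentiable on $\{u:0<F(u)<1\}$.
\end{Assumption}

\begin{Assumption}\label{a2}
$\sup_{n,i}\|m_{ni}\|<\infty$ and $\inf_{n,i}\sigma_{ni}>0$.
\end{Assumption}

\begin{Assumption}\label{a3}
$n^{-1}\sum_i m_{ni}m_{ni}^\top/\sigma_{ni}^2$ converges to a positive-definite matrix $Q$.
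\end{Assumption}

Assumption~\ref{a1} makes the likelihood smooth along the alternatives defined below, and places no restriction on the tails of $F$. Assumptions~\ref{a2} and \ref{a3} exclude dominant units and collinear designs. Partitioning $Q$ according to $(x,z)$, set
\[
\kappa=Q_{zz}^{-1}Q_{zx},\qquad V=Q_{xx}-Q_{xz}\kappa>0,\qquad d_{ni}=(x_{ni}-z_{ni}^\top\kappa)/\sigma_{ni}.
\]
We also write $s(\tau)=f\circ F^{-1}(\tau)$ and $\omega(\tau)=\{\tau(1-\tau)\}^{1/2}$.

A \emph{local alternative} is specified by infinitely differentiable functions $h:(0,1)\to\mathbb{R}$ and $h_z:(0,1)\to\mathbb{R}^p$ with compact support. Under it, the $\tau$th quantile of $Y_{ni}$ is $x_{ni}\beta_n(\tau)+z_{ni}^\top\gamma_n(\tau)$, where
\[
\beta_n(\tau)=n^{-1/2}h(\tau),\qquad \gamma_n(\tau)=\gamma+\eta F^{-1}(\tau)+n^{-1/2}h_z(\tau).
\]
For large $n$ this quantile function is increasing, so the linear quantile model holds at every level. The base model is the case $h=0$, $h_z=0$. Given a grid $0<\tau_1<\dots<\tau_K<1$, we test
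\[
H_0^j:\beta_n(\tau_j)=0,\qquad j=1,\dots,K,
\]
against two-sided alternatives. The standardized effects form the vector $g\in\mathbb{R}^K$ with components
\[
g_j=V^{1/2}s(\tau_j)h(\tau_j)/\omega(\tau_j).
\]

A \emph{procedure} is a sequence of rejection sets $R_n\subseteq\{1,\dots,K\}$. Each is a measurable, possibly randomized, function of the whole sample, and may even use the true $\gamma$, $\eta$ and $F$. The procedure has \emph{level} $\alpha$ if, under every local alternative,
\[
\limsup_{n\to\infty}\pr(g_j=0\text{ for some }j\in R_n)\le\alpha .
\]

Let $\I\subset(0,1)$ be a finite union of compact intervals of positive length. The \emph{mesh} of the grid is the largest distance from a point of $\I$ to the set of grid levels lying in $\I$. For $\tau_j\in\I$, $r>0$ and $M\ge0$, the \emph{guaranteed power} is
\[
\Pi_j(r,M)=\inf\ \liminf_{n\to\infty}\pr(j\in R_n).
\]
The infimum is over the local alternatives with $|g_j|\ge r$ and with $|g_l|\ge M$ whenever $\tau_l\notin\I$. In the main case the whole grid lies in $\I$, and $M$ plays no role. Allowing levels outside $\I$ will show what can be gained when some effects are known to be large.

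\section{Weighted rank-score test}\label{score}

Efficiency under heteroscedasticity requires weighting each unit by its reciprocal scale \citep{newey1990,koenker1994}. Let $\hat\sigma_{ni}$ be the difference between the fitted values of the quantile regressions of $Y_{ni}$ on $m_{ni}$ at levels $3/4$ and $1/4$. If some $\hat\sigma_{ni}$ is not positive, set them all to one. Let $\tilde Y_n$, $\tilde X_n$ and $\tilde Z_n$ collect the responses and covariates, with the $i$th row divided by $\hat\sigma_{ni}$. The centered regression rank-scores \citep{gutenbrunner1992} of the weighted data are
\[
\hat b_n(\tau)\in\arg\max\{b^\top\tilde Y_n:\ b\in[\tau-1,\tau]^n,\ \tilde Z_n^\top b=0\}.
\]
With $\tilde D_n$ the least squares residual of $\tilde X_n$ on $\tilde Z_n$, define the vector $T_n$ by
\[
T_{nj}=\frac{\tilde D_n^\top\hat b_n(\tau_j)}{\|\tilde D_n\|\,\omega(\tau_j)},\qquad j=1,\dots,K.
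\]

Let $W^*$ be a Brownian bridge, let $\xi(\tau)=W^*(\tau)/\omega(\tau)$, and let $\Sigma$ be the covariance matrix of $(\xi(\tau_1),\dots,\xi(\tau_K))$. A \emph{Gaussian procedure} is a possibly randomized rejection set $R$ based on one observation $T\sim\mathcal N(g,\Sigma)$. The first theorem uses standard tools to show that the regression problem is neither harder nor easier than this Gaussian one. All distances between distributions are in total variation.

\begin{Theorem}\label{th:limit}
Let Assumptions~\ref{a1}--\ref{a3} hold, and fix the grid.
\begin{enumerate}
\item[(i)] Under every local alternative, $T_n\xrightarrow{d}\mathcal N(g,\Sigma)$.
\item[(ii)] Let $\G\subset\mathbb{R}^K$ be finite and $\varepsilon>0$. To each $g\in\G$ one can assign a local alternative with standardized effects $g$, so that the following holds. For every procedure there are a subsequence and a Gaussian procedure $R$ such that, under each of these alternatives, the law of $R_n$ converges along the subsequence to a law within $\varepsilon$ of the law of $R$ under $g$.
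\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Likelihood ratios.} Put $H=(h,h_z^\top)^\top$. Under the local alternative, $(Y_{ni}-z_{ni}^\top\gamma)/\sigma_{ni}$ is distributed as $U+\vartheta^\top H(F(U))$, where $U\sim F$ and $\vartheta=n^{-1/2}m_{ni}/\sigma_{ni}$. This is a twice continuously differentiable transformation of $U$, equal to the identity outside a compact interval on which $f>0$. By a change of variables, its density divided by $f$ is
\[
1-\vartheta^\top(sH)'(F(u))+o(\|\vartheta\|),
\]
uniformly in $u$. The remainder has mean zero under $F$, so its sum over the units has variance $o(1)$. Expanding the logarithm shows that, under the base model, the log-likelihood ratio is
\begin{equation}\label{eq:lan}
-n^{-1/2}\sum_i\sigma_{ni}^{-1}m_{ni}^\top(sH)'(F(U_{ni}))-\frac12\int_0^1\{(sH)'\}^\top Q\,(sH)'\,d\tau+o_p(1).
\end{equation}

\emph{Part (i).} Work first under the base model. Fix $\tau$, and let $\psi_i=\tau-\mathbf 1\{F(U_{ni})<\tau\}$. Regression quantiles are consistent \citep[Section~4.1]{koenker2005}, and $T_n$ is unchanged by a common rescaling of the $\hat\sigma_{ni}$. We may therefore write $\hat\sigma_{ni}=\sigma_{ni}+m_{ni}^\top e_n$ with $e_n=o_p(1)$. Expand $1/\hat\sigma_{ni}$ in a geometric series. With probability tending to one,
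\[
\Big\|n^{-1/2}\sum_i(\hat\sigma_{ni}^{-1}-\sigma_{ni}^{-1})m_{ni}\psi_i\Big\|
\le\sum_{q\ge1}\|e_n\|^q\,\Big\|n^{-1/2}\sum_i\psi_i\,(m_{ni}/\sigma_{ni})^{\otimes(q+1)}\Big\|.
\]
The last Euclidean norm has expectation at most $B^{q+1}$, where $B=\sup\|m_{ni}\|/\sigma_{ni}$. Hence the left side is $o_p(1)$.

Let $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$. Move the coefficients of $m_{ni}$ in the weighted quantile loss from their true values by $n^{-1/2}w$. By the identity of \citet{knight1998}, the change in each summand is a linear term plus a nonnegative remainder. With the weights $1/\sigma_{ni}$, the sum of the remainders has mean tending to $s(\tau)w^\top Qw/2$ and variance $O(n^{-1/2})$. Since $\max_i|\hat\sigma_{ni}/\sigma_{ni}-1|=o_p(1)$, the estimated weights give the same limit. The total change is thus
\[
-w^\top n^{-1/2}\sum_i m_{ni}\psi_i/\sigma_{ni}+\tfrac12s(\tau)w^\top Qw+o_p(1).
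\]
By convexity this holds uniformly on compact sets of $w$, and also after minimizing over the nuisance coordinates \citep{pollard1991}. So, if $\ell_n(u)$ is the minimal $\rho_\tau$ loss in the regression of $\tilde Y_n-n^{-1/2}u\tilde X_n$ on $\tilde Z_n$, then
\[
\ell_n(u)-\ell_n(0)=-uS_n+\tfrac12s(\tau)Vu^2+o_p(1),\qquad S_n=n^{-1/2}\sum_i d_{ni}\psi_i .
\]
Linear programming duality gives $\ell_n(u)-\ell_n(0)\ge-un^{-1/2}\tilde X_n^\top\hat b_n(\tau)$. Taking small $u$ of both signs, we obtain $n^{-1/2}\tilde X_n^\top\hat b_n(\tau)=S_n+o_p(1)$. Moreover, $\tilde D_n^\top\hat b_n=\tilde X_n^\top\hat b_n$ and $\|\tilde D_n\|^2/n\to V$ in probability.

The variables $S_n$ at the grid levels and the sum in \eqref{eq:lan} are jointly asymptotically normal. The former have the limiting covariance of $V^{1/2}W^*$. The covariance of $S_n$ with the linear term of \eqref{eq:lan} is
\[
s(\tau)\,n^{-1}\sum_i d_{ni}m_{ni}^\top H(\tau)/\sigma_{ni}\longrightarrow Vs(\tau)h(\tau).
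\]
Le Cam's third lemma now gives (i).

\emph{Part (ii).} Let $b_j^0$ be the function that is linear between consecutive points of $0,\tau_1,\dots,\tau_K,1$, equals $\omega(\tau_j)$ at $\tau_j$, and vanishes at the other points. The form of the Brownian bridge density shows that $\int (b_j^0)'(b_l^0)'=(\Sigma^{-1})_{jl}$.

Since $s$ is positive and continuously differentiable, each $b_j^0$ can be approximated in the norm $(\int b'^2)^{1/2}$ by functions $b_j=V^{1/2}sh_j$, with $h_j$ smooth and compactly supported. The approximation is then also uniform. After multiplying $(h_1,\dots,h_K)$ by a matrix close to the identity, we may assume that $b_j=b_j^0$ on the grid.

Assign to $g$ the alternative $h=\sum_jg_jh_j$, $h_z=-\kappa h$, whose standardized effects are $g$. By \eqref{eq:lan}, this family is locally asymptotically normal with information matrix $J_{jl}=\int b_j'b_l'$. Choose the approximation so that $\mathcal N(0,J^{-1})$ is within $\varepsilon$ of $\mathcal N(0,\Sigma)$.

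There are finitely many rejection sets and finitely many $g\in\G$, so all the laws of $R_n$ converge along some subsequence. The asymptotic representation theorem \citep[Theorems~9.3 and 9.4]{vaart1998} states that such limits are the laws of one randomized statistic in the experiment $\mathcal N(g,J^{-1})$. Applying that statistic to $T$ defines $R$.
\end{proof}

\section{Reduction to single-step procedures}\label{reduction}

A Gaussian procedure is \emph{single-step} if it retains $H_0^j$ exactly when $T_j$ falls in an acceptance set chosen independently of the data. A hypothesis with effect $a$ and noise $N_i$ is then retained when $a+N_i\in A_i$, for some set $A_i$. Closed testing is far more general, since each decision may depend on all the statistics. The next theorem shows that on a dense grid this freedom can be neutralized.

Throughout this section and the next, $t_1<\dots<t_k$ are points of $\I$, and $N=(\xi(t_1),\dots,\xi(t_k))^\top$. Its covariance matrix $\Sigma_0$ is nonsingular.

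\begin{Theorem}\label{th:red}
Fix $t_1,\dots,t_k$ and $\varepsilon>0$. There is $\delta\in(0,\varepsilon)$ such that every grid of sufficiently small mesh admits disjoint index sets $\C_1,\dots,\C_k$ and a finite set $\G\subset\mathbb{R}^K$ with the following properties.
\begin{enumerate}
\item[(i)] If $j\in\C_i$, then $\tau_j\in\I$ and $|\tau_j-t_i|\le\varepsilon$. For each $g\in\G$, the values $g_j$, $j\in\C_i$, are distinct elements of $\delta\mathbb{Z}$, and one of them is zero.
\item[(ii)] Let $R$ be any Gaussian procedure. Draw $g$ uniformly from $\G$, and let
\[
\mathcal A_i=\{g_j:\ j\in\C_i,\ j\notin R\}
\]
be the set of true effects of the hypotheses retained in $\C_i$. Then there are random sets $A_1,\dots,A_k$, each a finite union of intervals and jointly independent of $N$, such that the law of $(\mathcal A_i)_{i\le k}$ is within $\varepsilon$ of the law of
\[
\big(\{a\in\delta\mathbb{Z}:\ a+N_i\in A_i\}\big)_{i\le k}.
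\]
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Construction.} Choose $\delta<\varepsilon$ so that $\mathcal N(a,\Sigma_0)$ is within $\varepsilon/3$ of $\mathcal N(0,\Sigma_0)$ whenever $\max_i|a_i|\le\delta$. Fix an integer $L\ge3k/(\delta\varepsilon)$. Let $\C_i$ index the $L$ grid levels in $\I$ nearest to $t_i$, labelled $\tau_{i1},\dots,\tau_{iL}$. As the mesh tends to zero these levels converge to $t_i$, so the sets $\C_i$ are eventually disjoint. Call their union $\C$ and its complement $\mathcal{E}$. For $\theta\in\{1,\dots,L\}^k$, define $g$ by
\[
g_{il}=\delta(\theta_i-l),\qquad g_{\mathcal E}=\Sigma_{\mathcal E\C}\Sigma_{\C\C}^{-1}g_{\C},
\]
and let $\G$ consist of these $L^k$ vectors. Property (i) holds.

\emph{Each cluster carries one informative observation.} The vector $T$ is a one-to-one function of the following quantities:
\begin{align*}
D_i&=T_{i1}+\delta=\delta\theta_i+\xi(\tau_{i1}),\\
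E_{il}&=T_{il}-T_{i1}+\delta(l-1)=\xi(\tau_{il})-\xi(\tau_{i1}),\qquad l\ge2,\\
E'&=T_{\mathcal E}-\Sigma_{\mathcal E\C}\Sigma_{\C\C}^{-1}T_{\C}.
\end{align*}
The laws of $E$ and $E'$ do not depend on $\theta$, and $E'$ is independent of $(D,E)$. We show that $E$ is nearly independent of $N'=(\xi(\tau_{i1}))_{i\le k}$.

In the time scale $v=\frac12\log\{\tau/(1-\tau)\}$, the process $\xi$ is a stationary Ornstein--Uhlenbeck process $O$. It has covariance $e^{-|v-v'|}$ and satisfies $dO=-O\,dv+\sqrt2\,dW$ for a Brownian motion $W$. Any linear combination of the $E_{il}$ has the form $\int a\,dO$, where the step function $a$ is supported on the intervals spanned by the clusters. Their total length $w$ tends to zero with the mesh. The standard deviation of $\int a\,dO$ is at least
\[
\sqrt2\,\|a\|_2-\|a\|_1\ge(\sqrt2-\sqrt w)\|a\|_2.
\]
Its covariance with any $O(v')$ is at most $\|a\|_1\le\sqrt w\,\|a\|_2$ in absolute value, because the covariance function is $1$-Lipschitz. Hence each component of the conditional mean of $N'$ given $E$ has standard deviation at most $\sqrt w/(\sqrt2-\sqrt w)$.

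The conditional law of $N'$ given $E$ is therefore normal, with mean tending to zero in $L^2$ and covariance tending to $\Sigma_0$. For small mesh, at a cost of $\varepsilon/3$, we may assume that $N'\sim\mathcal N(0,\Sigma_0)$ and that $(E,E')$ is independent of $(\theta,N')$. We then regard $(E,E')$ as part of the randomization of $R$. The sets
\[
C_i=\{l\in\{1,\dots,L\}:\text{ the hypothesis at }\tau_{il}\text{ is retained}\}
\]
become randomized functions of $D=\delta\theta+N'$ alone. They are confidence sets for the $\theta_i$, since $\theta_i\in C_i$ exactly when the true hypothesis in cluster $i$ is retained.

\emph{Averaging.} Let $\theta$ be uniform, and let $\zeta$ be an independent uniform vector on $[0,\delta)^k$. Then $\vartheta=\delta\theta+\zeta$ is uniform on a cube of side $L\delta$. Put
\[
N^\circ=D-\vartheta=N'-\zeta,\qquad A_i=\{y\in\mathbb{R}:\ \lfloor(D_i-y)/\delta\rfloor\in C_i\}.
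\]
For every integer $q$,
\[
\delta q\in\mathcal A_i\iff\theta_i-q\in C_i\iff\delta q+N_i^\circ\in A_i .
\]
The sets $A_i$ are randomized functions of $D$. It remains to show that the law of $(D,N^\circ)$ is within $2\varepsilon/3$ of a product law with second factor $\mathcal N(0,\Sigma_0)$.

Given $\vartheta$, which determines $\zeta$, we have $N^\circ\sim\mathcal N(-\zeta,\Sigma_0)$. At a cost of $\varepsilon/3$ we may thus take $N^\circ\sim\mathcal N(0,\Sigma_0)$, independent of $\vartheta$. Given $N^\circ$, the vector $D=\vartheta+N^\circ$ is then uniform on a translate of the cube. This law is within $\sum_i|N_i^\circ|/(L\delta)$ of the uniform law on the cube itself. The expectation of this bound is at most $k/(L\delta)\le\varepsilon/3$.
\end{proof}

The averaging step is the classical Hunt--Stein argument \citep{kiefer1957}. It does not apply directly to multiple testing, because the hypotheses $g_j=0$ are not invariant under translation. The ladders of effects supply the missing invariance: increasing $\theta_i$ by one moves the true hypothesis to a neighbouring level with almost the same noise.

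\section{Optimal single-step procedure}\label{np}

The acceptance sets in Theorem~\ref{th:red} are random, and they need not be symmetric or connected. We therefore need an inequality that holds for arbitrary sets and is linear in their type II error probabilities, so that it survives averaging.

We use three published results. First, the inequality of \citet{brascamp1974} states that the integral of a product of nonnegative functions of linear forms does not decrease when each function is replaced by its symmetric decreasing rearrangement. Write $N$ as a linear image of a standard normal vector. For Borel sets $B_i$ of finite Lebesgue measure $|B_i|$, this gives
\begin{equation}\label{eq:bll}
\pr(N_i\in B_i\text{ for all }i)\le\pr(|N_i|\le|B_i|/2\text{ for all }i).
\end{equation}
Second, integrating out some variables of a log-concave function leaves a log-concave function \citep{prekopa1973}. Third, under a density that is multivariate totally positive of order two (MTP$_2$), the conditional expectation of a nondecreasing function given one coordinate is nondecreasing in that coordinate \citep{karlin1980}. A normal density whose precision matrix has nonpositive off-diagonal entries is MTP$_2$, and so is its restriction to a box.

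\begin{Theorem}\label{th:np}
Let $c_1,\dots,c_k\ge1.2$, with maximum $c_{\max}$, and let $\alpha_k=\pr(|N_i|>c_i\text{ for some }i)$. Suppose that $r_1,\dots,r_k>0$ satisfy
\begin{equation}\label{eq:condk}
r_i\tanh(r_ic_i)\ge c_i+\frac{\alpha_k}{1-\alpha_k}\Big(c_{\max}+\frac1{c_{\max}}\Big).
\end{equation}
Let $\mu_i=\frac12\mathcal N(r_i,1)+\frac12\mathcal N(-r_i,1)$. Then there are $\lambda_i>0$, with $\sum_i\lambda_i\ge\alpha_k$, such that all Borel sets $A_1,\dots,A_k$ satisfy
\begin{equation}\label{eq:np}
\pr(N_i\in A_i\text{ for all }i)\le1-\alpha_k+\sum_{i=1}^k\lambda_i\big\{\mu_i(A_i)-\mu_i([-c_i,c_i])\big\}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $\phi$ be the standard normal density, so that $\mu_i$ has density $\phi_i(y)=\phi(y)e^{-r_i^2/2}\cosh(r_iy)$. Write $A=\prod_iA_i$ and $\mathcal B=\prod_i[-c_i,c_i]$. For $x>-\min_lc_l$, define
\[
G_i(x)=\pr(|N_l|\le c_l+x\text{ for all }l\ne i\mid N_i=c_i+x),\qquad p_i(x)=\phi(c_i+x)G_i(x).
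\]
These functions are positive and smooth. Split the event $N\notin\mathcal B$ according to the almost surely unique index $i$ that maximizes $|N_i|-c_i$. On the $i$th piece, $N_i$ has subprobability density $p_i(|y|-c_i)$ for $|y|>c_i$. This decomposition, and the monotonicity used in Step 1, are familiar from the study of Gaussian maxima \citep{ylvisaker1968,chernozhukov2015}. Put
\[
\lambda_i=\frac{p_i(0)}{\phi_i(c_i)},\qquad \nu=\frac{2\sum_ip_i(0)}{1-\alpha_k}.
\]

\emph{Step 1: a bound on $\nu$.} Write $N_l=\rho_{il}N_i+N_{l\cdot i}$, where $\rho_{il}\in(0,1)$ and the residuals $N_{l\cdot i}$ are independent of $N_i$. Then $G_i(x)$ is the probability that
\[
-c_l-\rho_{il}c_i-(1+\rho_{il})x\le N_{l\cdot i}\le c_l-\rho_{il}c_i+(1-\rho_{il})x\qquad\text{for all }l\ne i.
\]
These constraints relax as $x$ grows, and they define a convex set jointly in $x$ and the residuals. So $G_i$ is nondecreasing and log-concave. Using $\Phi(-c)\ge\phi(c)/(c+1/c)$,
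\[
\alpha_k=2\sum_i\int_0^\infty p_i(x)\,dx\ge2\sum_iG_i(0)\Phi(-c_i)\ge\frac{(1-\alpha_k)\nu}{c_{\max}+1/c_{\max}} .
\]
Thus \eqref{eq:condk} implies
\begin{equation}\label{eq:nu}
r_i\tanh(r_ic_i)\ge c_i+\nu .
\end{equation}

\emph{Step 2: $(\log p_i)'(0)\le\nu$ for every $i$.} The vector $N$ is a Markov chain. Let $\rho_l\in(0,1)$ be the correlation of $N_l$ and $N_{l+1}$, and set $\rho_0=\rho_k=0$. Then $\Sigma_0^{-1}$ is tridiagonal, with off-diagonal entries $-\rho_l/(1-\rho_l^2)$ and row sums
\[
(\Sigma_0^{-1}1_k)_l=\frac1{1+\rho_{l-1}}+\frac1{1+\rho_l}-1>0 .
\]
The law of $N$ given $N\in\mathcal B$ is therefore MTP$_2$. Since $c_i$ is the largest value of $N_i$ in $\mathcal B$, every nondecreasing function $u$ on $\mathcal B$ satisfies
\begin{equation}\label{eq:mtp}
\mathbb{E}\{u(N)\mid N\in\mathcal B,\ N_i=c_i\}\ge\mathbb{E}\{u(N)\mid N\in\mathcal B\}.
\end{equation}

Let $q(x,y)$ be the density of $N$ with its $i$th argument fixed at $c_i+x$, integrated over $[-c_l+y,c_l+x]$ in each other argument. Then $p_i(x)=q(x,-x)$. With derivatives taken at the origin,
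\[
(\log p_i)'(0)=(\partial_x+\partial_y)\log q-2\,\partial_y\log q .
\]
Increasing $x$ and $y$ together translates the domain of integration along $1_k$. Hence the first term equals
\[
-\mathbb{E}(1_k^\top\Sigma_0^{-1}N\mid N\in\mathcal B,\ N_i=c_i).
\]
The function $1_k^\top\Sigma_0^{-1}N$ is nondecreasing, and by symmetry it has mean zero given $N\in\mathcal B$. By \eqref{eq:mtp}, the first term is at most zero.

Next apply \eqref{eq:mtp} to $u(N)=\mathbf 1\{N_l\ge-c_l+y\text{ for all }l\}$, with small $y>0$. This gives
\[
\frac{q(0,y)}{q(0,0)}\ge\frac{\pr(-c_l+y\le N_l\le c_l\text{ for all }l)}{1-\alpha_k}=1-\frac{\nu}{2}\,y+o(y).
\]
So $\partial_y\log q\ge-\nu/2$, and the claim follows.

\emph{Step 3: outside the box.} Step 2 gives $(\log G_i)'(0)\le c_i+\nu$. The function $\log G_i$ is concave and $\log\cosh$ is convex. Together with \eqref{eq:nu}, this yields
\[
\frac{G_i(x)}{G_i(0)}\le e^{(c_i+\nu)x}\le\frac{\cosh\{r_i(c_i+x)\}}{\cosh(r_ic_i)},\qquad x\ge0 .
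\]
Equivalently, $p_i(x)\le\lambda_i\phi_i(c_i+x)$. On the $i$th piece of $\{N\notin\mathcal B\}$, keep only the constraint $N_i\in A_i$. Then
\begin{equation}\label{eq:out}
\pr(N\in A\setminus\mathcal B)\le\sum_i\lambda_i\,\mu_i(A_i\setminus[-c_i,c_i]).
\end{equation}

\emph{Step 4: inside the box.} Let $B_i=[-c_i,c_i]\setminus A_i$ and $b_i=|B_i|/2$. The probability of a centered box is log-concave in its half-widths, and at $(c_i)_{i\le k}$ its partial derivatives are $2p_i(0)$. Put $w_i=p_i(0)/\sum_lp_l(0)$. Apply \eqref{eq:bll}, then the tangent bound for a concave function, then Jensen's inequality:
\begin{align}
\pr(N\in A\cap\mathcal B)&\le\pr(|N_i|\le c_i-b_i\text{ for all }i)\le(1-\alpha_k)\exp\Big(-\nu\sum_iw_ib_i\Big)\nonumber\\
&\le(1-\alpha_k)\sum_iw_ie^{-\nu b_i}=1-\alpha_k-\sum_i2p_i(0)\int_0^{b_i}e^{-\nu x}\,dx.\label{eq:in}
\end{align}

Consider $\chi(y)=\log\cosh(r_iy)-y^2/2-\nu y$ on $[0,c_i]$. Its derivative is concave, negative at zero, and nonnegative at $c_i$ by \eqref{eq:nu}. So $\chi$ first decreases and then increases. Since $r_i\ge c_i+\nu$ and $c_i\ge1.2$,
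\[
\chi(c_i)\ge r_ic_i-\log2-c_i^2/2-\nu c_i\ge c_i^2/2-\log2>0=\chi(0).
\]
Thus $\chi$ is largest at $c_i$, which means that $\phi_i(y)\le\phi_i(c_i)e^{-\nu(c_i-|y|)}$ for $|y|\le c_i$. Consequently,
\[
\lambda_i\mu_i(B_i)\le p_i(0)\int_{B_i}e^{-\nu(c_i-|y|)}\,dy\le2p_i(0)\int_0^{b_i}e^{-\nu x}\,dx .
\]
Insert this in \eqref{eq:in} and add \eqref{eq:out} to obtain \eqref{eq:np}. Taking $A_i=\mathbb{R}$ in \eqref{eq:np} shows that $\sum_i\lambda_i\ge\alpha_k$.
\end{proof}

For $k=1$, inequality \eqref{eq:np} is the Neyman--Pearson lemma. For every $k$, equality holds at $A_i=[-c_i,c_i]$, so nothing is lost in this step.

\section{Optimal familywise testing}\label{optimal}

Write $\pi(r,c)=\Phi(r-c)+\Phi(-r-c)$. A \emph{band of level $\alpha$} is a continuous function $c:\I\to(0,\infty)$ such that
\[
\pr\{|\xi(\tau)|>c(\tau)\text{ for some }\tau\in\I\}=\alpha .
\]
Its shape expresses priorities, since lowering $c$ favours the corresponding levels. Let $\bar c$ be its maximum. We consider continuous effect sizes $r:\I\to(0,\infty)$ with
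\begin{equation}\label{eq:cond}
r(\tau)\tanh\{r(\tau)c(\tau)\}\ge c(\tau)+\frac{\alpha}{1-\alpha}\Big(\bar c+\frac1{\bar c}\Big)\qquad\text{for all }\tau\in\I .
\end{equation}
The main result is that, in the limit of dense grids, no procedure improves on the power guaranteed by such a band at all quantile levels.

\begin{Theorem}\label{th:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $c$ be a band of level $\alpha\in(0,1/5]$, and let $r$ be continuous, positive and satisfy \eqref{eq:cond}.
\begin{enumerate}
\item[(i)] On any grid, the procedure $R_n=\{j:\tau_j\in\I,\ |T_{nj}|>c(\tau_j)\}$ has level $\alpha$. It satisfies $\Pi_j(r(\tau_j),M)=\pi(r(\tau_j),c(\tau_j))$ for all $\tau_j\in\I$ and $M\ge0$.
\item[(ii)] Let $\varepsilon>0$. On every grid of sufficiently small mesh, for every $M\ge0$ and every procedure of level $\alpha$, there is $\tau_j\in\I$ with
\[
\Pi_j(r(\tau_j),M)\le\pi(r(\tau_j),c(\tau_j))+\varepsilon .
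\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:limit}(i), because $\pi(r,c)$ increases with $r\ge0$ and every vector $g$ arises from some local alternative.

For (ii), recall that $\xi$ and $c$ are continuous. We can therefore choose $t_1,\dots,t_k\in\I$ so that, with $c_i=c(t_i)$,
\begin{equation}\label{eq:choice}
\alpha_k\le\alpha<(1+\varepsilon)\alpha_k .
\end{equation}
Put $r_i=r(t_i)$. Since $2\Phi(-c_i)\le\alpha\le1/5$, we have $c_i>1.2$. Also, \eqref{eq:cond} implies \eqref{eq:condk}. Let $\lambda_i$ and $\mu_i$ be as in Theorem~\ref{th:np}.

Apply Theorem~\ref{th:red} with a tolerance $\varepsilon'$, to be chosen at the end. For any grid of small enough mesh it provides $\delta$, $\C_i$ and $\G$. Suppose that, on such a grid and for some $M$, a procedure of level $\alpha$ violates the conclusion at every $\tau_j\in\I$.

Choose a vector $g^0$ that vanishes at the levels in $\I$, and is so large at the other levels that all vectors in $g^0+\G$ exceed $M$ there. Apply Theorem~\ref{th:limit}(ii) to $g^0+\G$ with tolerance $\varepsilon'$, and let $R$ be the resulting Gaussian procedure evaluated at $T+g^0$. Under each $g\in\G$, it rejects some true hypothesis in $\I$ with probability at most $\alpha+\varepsilon'$. If $\tau_j\in\I$ and $|g_j|\ge r(\tau_j)$, it retains $H_0^j$ with probability at most $1-\pi(r(\tau_j),c(\tau_j))-\varepsilon+\varepsilon'$. This last bound is positive, since $\Pi_j\le1$.

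Let $A_1,\dots,A_k$ be the random sets that Theorem~\ref{th:red} associates with $R$. If no true hypothesis in $\I$ is rejected, then $0\in\mathcal A_i$ for all $i$. Hence
\begin{equation}\label{eq:cover}
\pr(N_i\in A_i\text{ for all }i)\ge1-\alpha-2\varepsilon'.
\end{equation}

Below, $o(1)$ denotes terms that vanish as $\varepsilon'\to0$, uniformly in the grid, $M$ and the procedure. Let $\bar r_i$ be the smallest multiple of $\delta$ that is at least $r(\tau)$ for all $\tau\in\I$ within $\varepsilon'$ of $t_i$. Then $\bar r_i=r_i+o(1)$. Given $g$, at most one hypothesis in $\C_i$ has effect $\bar r_i$, and $\bar r_i\in\mathcal A_i$ only if that hypothesis is retained. The same applies to $-\bar r_i$. By Theorem~\ref{th:red} and the continuity of $r$ and $c$,
\[
\pr(\pm\bar r_i+N_i\in A_i)\le1-\pi(r_i,c_i)-\varepsilon+o(1)
\]
for each sign. Since $N_i$ is standard normal and independent of $A_i$, replacing $\bar r_i$ by $r_i$ changes the left side by $o(1)$. Averaging over the two signs gives
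\[
\mathbb{E}\,\mu_i(A_i)\le\mu_i([-c_i,c_i])-\varepsilon+o(1).
\]

Now apply \eqref{eq:np} conditionally on the sets $A_i$, and take expectations. With \eqref{eq:cover} and $\sum_i\lambda_i\ge\alpha_k$, we obtain
\[
1-\alpha\le1-\alpha_k-\varepsilon\alpha_k+o(1).
\]
For small $\varepsilon'$ this contradicts \eqref{eq:choice}.
\end{proof}

Equal priorities correspond to a constant band. For a compact set $\mathcal S\subset(0,1)$, let $c_\alpha(\mathcal S)$ be the $1-\alpha$ quantile of $\max_{\mathcal S}|\xi|$, whose distribution is continuous \citep{ylvisaker1968}. The \emph{step-down maximum test} is the closed testing procedure whose local test for an index set $\C$ rejects when $\max_{j\in\C}|T_{nj}|>c_\alpha(\{\tau_j:j\in\C\})$. It can be carried out in at most $K$ steps \citep{romano2005}, and it depends on neither $r$ nor $\I$.

\begin{Theorem}\label{th:max}
Let Assumptions~\ref{a1}--\ref{a3} hold and $0<\alpha\le1/5$. Suppose that the constants $r>0$ and $c=c_\alpha(\I)$ satisfy \eqref{eq:cond}. As the mesh tends to zero,
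\[
\sup\ \min_{j:\tau_j\in\I}\Pi_j(r,M)\longrightarrow\pi(r,c_\alpha(\I))
\]
uniformly in $M\ge0$, where the supremum is over all procedures of level $\alpha$. The step-down maximum test has level $\alpha$. Its guaranteed power at each $\tau_j\in\I$ is at least $\pi(r,c_\alpha(\I))$ if the grid lies in $\I$. On any other fixed grid, the same bound holds in the limit $M\to\infty$.
\end{Theorem}

\begin{proof}
The convergence is Theorem~\ref{th:main} with constant $c$ and $r$. The level of the step-down test follows from Theorem~\ref{th:limit}(i) and the closed testing principle.

Let $\tau_j\in\I$. Suppose that $|T_{nj}|>c_\alpha(\I)$, and that $|T_{nl}|>c_\alpha(\{\tau_1,\dots,\tau_K\})$ whenever $\tau_l\notin\I$. Then every intersection containing $H_0^j$ is rejected, through $T_{nj}$ if all its levels lie in $\I$ and through some $T_{nl}$ otherwise. The second condition is void when the grid lies in $\I$. In general, its limiting probability tends to one as $M\to\infty$, uniformly over the alternatives that define $\Pi_j(r,M)$.
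\end{proof}

Theorem~\ref{th:max} says exactly what closed testing can guarantee on a dense grid. It can remove the levels with overwhelming effects from the multiplicity correction, and the step-down maximum test already does so. A procedure that was told which levels these are could guarantee no more.

One may instead want to find all the large effects at once. Here the answer needs no restriction on the effect sizes. Call $R_n$ \emph{correct} if it contains no $j$ with $g_j=0$ and every $j$ with $|g_j|\ge r(\tau_j)$.

\begin{Theorem}\label{th:all}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $r:\I\to(0,\infty)$ be continuous. For grids contained in $\I$ with mesh tending to zero,
\[
\sup\ \inf\ \liminf_{n\to\infty}\pr(R_n\text{ is correct})\longrightarrow\pr\{|\xi(\tau)|\le r(\tau)/2\text{ for all }\tau\in\I\}.
\]
The supremum is over all procedures and the infimum is over all local alternatives. The limit is attained by $R_n=\{j:|T_{nj}|>r(\tau_j)/2\}$.
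\end{Theorem}

\begin{proof}
The stated procedure is correct whenever $|T_{nj}-g_j|<r(\tau_j)/2$ for all $j$. By Theorem~\ref{th:limit}(i), this gives the lower bound on every grid.

For the upper bound, fix $t_1,\dots,t_k\in\I$. Apply Theorems~\ref{th:red} and \ref{th:limit}(ii) with tolerance $\varepsilon'$, and define $\bar r_i$ as in the proof of Theorem~\ref{th:main}. If the outcome is correct, each $\mathcal A_i$ contains zero and no other multiple of $\bar r_i$. So the worst-case probability of a correct outcome is at most $\pr(N_i\in B_i\text{ for all }i)+2\varepsilon'$, where
\[
B_i=\{y\in A_i:\ y+q\bar r_i\notin A_i\text{ for all integers }q\ne0\}.
\]
The set $B_i$ meets each coset of $\bar r_i\mathbb{Z}$ at most once, so $|B_i|\le\bar r_i$. By \eqref{eq:bll}, applied conditionally on the sets, the bound is at most $\pr(|N_i|\le\bar r_i/2\text{ for all }i)+2\varepsilon'$. Let $\varepsilon'\to0$, and then let $\{t_1,\dots,t_k\}$ increase to a dense subset of $\I$.
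\end{proof}

We close the section with some remarks on using these results. Condition \eqref{eq:cond} covers the powers at which studies are usually planned. Suppose that $\alpha\le0.05$, $\bar c\le4.5$ and $\pi(r,c)\ge0.6$ throughout $\I$. Then $c>1.959$ and $r-c>0.253$, while $r-r\tanh(rc)\le2re^{-2rc}<0.002$. The last term of \eqref{eq:cond} is below $0.249$, so the condition holds. Some lower bound on $r$ is necessary. Rejecting every hypothesis with probability $\alpha$, regardless of the data, has level $\alpha$ and power $\alpha$, which exceeds $\pi(r,c_\alpha(\I))$ for small $r$.

Theorem~\ref{th:main} also shows how to set priorities. Suppose that the smallest effect of interest at level $\tau$ is $n^{-1/2}h_0(\tau)$, with $h_0$ continuous and positive, so that $r=V^{1/2}sh_0/\omega$. Choose the band of level $\alpha$ that makes $\pi(r(\tau),c(\tau))$ constant in $\tau$. If $\alpha\le1/5$ and \eqref{eq:cond} holds, this constant is the limiting maximin power.

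As a numerical example, take $\I=[0.1,0.9]$ and $\alpha=0.05$. The approximation of \citet{miller1982} gives $c_\alpha(\I)\approx3.05$. A guaranteed power of $0.8$ then requires an effect of about $3.89$ standard errors, against $2.80$ for a single quantile. Testing the whole range thus costs a factor of about $1.9$ in sample size, and in the limit considered here no procedure can lower this factor.

\section{Discussion}\label{discussion}

Under the conditions of Theorem~\ref{th:main}, closed testing and the functional approach guarantee the same power on a dense grid. A weighted rank-score band attains this power, and its step-down version adapts to the levels where the effect is large. The upper bound applies to closed testing with any local tests, including weighting matrices chosen from the data, as long as the resulting procedure has level $\alpha$. It also applies to procedures for the whole continuum $\I$, since these induce a procedure on every grid.

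The results concern the worst case, and they have two further limits. First, they are asymptotic in the mesh, and we give no rate. They do not identify the best procedure for five or nine levels. Nor do they exclude gains at particular alternatives, such as those in the simulations of \citet{desantis2025}.

Second, the least favourable effects oscillate and change sign. No fixed bound on finitely many derivatives of $\beta_n$ rules them out, because $\beta_n=n^{-1/2}h$ tends to zero with all its derivatives. A shape restriction can rule them out. Our bound does not apply if the effect is known to be monotone, or if the location-scale model is assumed to hold exactly under the alternative too, in which case two true hypotheses imply all the others. The maximin power under such restrictions, and on coarse grids, remains to be found.

\end{document}
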